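\documentclass{amsart}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ov}{\overline}

\begin{document}

\title[Sequentially ordered hidden Markov models]
{A corrected equivalence between standard and sequentially ordered
hidden Markov models, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Chopin2008} states that a standard hidden Markov model, with
positive transition probabilities and a prior invariant under
re-labelling, is equivalent to a sequentially ordered model with the
same prior. This statement is false as it stands. Under the same two
conditions, for a stationary or uniform start and any number of states,
we give a short proof of the corrected statement: the re-labelled
standard model has an explicit density with respect to the ordered
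model. With two or three states, this density only changes the prior.
With four or more, a Gaussian example shows that no change of prior need
suffice, but equivalence is always restored by adjusting the ordered
transition probabilities as well.
\end{abstract}

\maketitle

In a standard hidden Markov model with $K\geq2$ states, observations
$y=(y_t)_{t\geq0}$ are driven by an unobserved Markov chain $s=(s_t)$:
\begin{equation}
y_t|\{s_t=k\}\sim f(y_t|\xi_k),\qquad
p(s_{t+1}=l|s_t=k)=q_{kl},\qquad p(s_0=k)=\vartheta_k.\label{eq:std}
\end{equation}
The parameter $\theta$ consists of the $\xi_k$'s and the matrix
$Q=(q_{kl})$. The initial law $\vartheta$ is either the stationary
distribution of $Q$ or the uniform distribution; other choices are
treated in Section 4. The density $f$ may also involve past
observations. See \citet{CapMouRyd} for background.

In the sequentially ordered model of \citet{Chopin2007}, states are
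numbered as they appear. Its parameter $\ov\theta$ is written with bars,
its hidden path $z=(z_t)$ starts at $z_0=1$, and
$m_t=\max(z_0,\ldots,z_t)$ counts the states seen so far. Then
\begin{equation}
y_t|\{z_t=k\}\sim f(y_t|\ov\xi_k),\label{eq:obs}
\end{equation}
and $(z_t,m_t)$ is a Markov chain, with
\begin{equation}
p(z_{t+1}=l|z_t=k,m_t=m)=
\begin{cases}
\ov q_{kl} & \text{if } l\leq m,\\
\sum_{i>m}\ov q_{ki} & \text{if } l=m+1\leq K,\\
0 & \text{otherwise.}
\end{cases}\label{eq:sys}
\end{equation}
This formulation is used to make the labels identifiable, e.g.\ by
\citet{Box2014}.

The main result of \citet{Chopin2008}, which we call the
\emph{published claim}, is the following. If $y$ follows (\ref{eq:std})
with a prior $\pi$ that meets Conditions 1 and 2 below, then there is a
random parameter $\ov\theta$, again with law $\pi$, given which $y$
follows (\ref{eq:obs}) and (\ref{eq:sys}). We know of no other proof of
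this claim, and of no earlier correction.

The published claim is false, so we cannot prove it as stated. We prove
a corrected version, with the same conditions and the same construction
of $\ov\theta$ and $z$. The proof consists of one symmetry identity and
one ratio of path probabilities. These replace the time-dependent
permutations and the step-by-step conditional independence argument of
\citet{Chopin2008}.

Section 1 contains this proof. Section 2, on which it does not depend,
gives counterexamples and shows that the correction is needed. Section 3
compares the likelihood functions, and Section 4 discusses related work
and an extension.

\section{Bayesian equivalence}

Let $y$ follow (\ref{eq:std}), with $\theta\sim\pi$. For a permutation
$\tau$ of $\{1,\ldots,K\}$, let $\theta_\tau$ be the parameter with
components $\xi_{\tau(k)}$ and $q_{\tau(k)\tau(l)}$. We assume
throughout the two conditions of \citet{Chopin2008}.

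\medskip
\textbf{Condition 1.} For every fixed $\tau$, $\theta_\tau$ has law
$\pi$.

\textbf{Condition 2.} Almost surely, $q_{kl}>0$ for all $k,l$.
\medskip

By Condition 2 the chain visits every state. Let
$\sigma(1),\ldots,\sigma(K)$ be the states in order of first visit, and
put
\[
\ov\theta=\theta_\sigma,\qquad z_t=\sigma^{-1}(s_t),\qquad
X=(\theta,s,y),\qquad \ov X=(\ov\theta,z,y).
\]
Write $P$ for probabilities in this standard model, and $\ov P$ for the
joint law of parameter, path and observations in the ordered model
(\ref{eq:obs}), (\ref{eq:sys}) with prior $\pi$.

Call a path \emph{ordered} if it visits all states, and first does so in
the order $1,\ldots,K$. For such a path, let $k_m\leq m$ be the state
occupied just before the first visit to $m+1$. With $\ov\vartheta$ the
initial law associated with $\ov\theta$, define
\begin{equation}
W=K!\,\ov\vartheta_1\prod_{m=1}^{K-1}r_m(k_m),\qquad
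r_m(k)=\frac{\ov q_{k,m+1}}{\sum_{i>m}\ov q_{ki}}.\label{eq:W}
\end{equation}

\begin{theorem}\label{thm}
Under Conditions 1 and 2, for every $K\geq2$:
\begin{enumerate}
\item[(i)] $\sigma$ is uniform and independent of $\ov X$, and $\ov X$
is distributed as $X$ conditional on $s$ being ordered;
\item[(ii)] the law of $\ov X$ has density $W$ with respect to $\ov P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\tau$. Given $\theta$, the pair $(\tau^{-1}(s),y)$ follows
(\ref{eq:std}) with parameter $\theta_\tau$. By Condition 1,
$X_\tau=(\theta_\tau,\tau^{-1}(s),y)$ is therefore distributed as $X$.
Now $\sigma=\tau$ exactly when $\tau^{-1}(s)$ is ordered, and then
$\ov X=X_\tau$. So, for any measurable $B$,
\begin{equation}
P(\sigma=\tau,\ \ov X\in B)=P(s\text{ ordered},\ X\in B).\label{eq:sym}
\end{equation}
The right-hand side is free of $\tau$, which proves (i).

Next, give both models the same parameter value, and consider an ordered
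path stopped at its first visit to $K$. In each model, its probability
is a product with one factor per time step. The factors agree, except at
the start and at the $K-1$ first visits, where their ratios (standard to
ordered) are $\ov\vartheta_1$ and the $r_m(k_m)$. Given this stopped
path, both chains continue with the same transition matrix, and the
observations have the same law. Under $\ov P$ the path is almost surely
ordered, by Condition 2. Summing over stopped paths and integrating
against $\pi$ gives
\[
P(s\text{ ordered},\ X\in B)=\frac1{K!}\int_B W\,d\ov P.
\]
Summing (\ref{eq:sym}) over the $K!$ permutations proves (ii).
\end{proof}

The two posterior distributions thus determine the same inferences once
the weight $W$ is included. By Bayes' formula, for bounded $g$,
\[
E[g(\ov\theta,z)|y_{0:T}]
=\frac{\ov E[W g(\ov\theta,z)|y_{0:T}]}{\ov E[W|y_{0:T}]}.
\]
By (i), the standard posterior of $(\theta,s)$ is then obtained by
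re-labelling $(\ov\theta,z)$ with an independent uniform permutation.

The weight can also be absorbed into the model. For $k\leq m$, let
$h(k,m)>0$ be the probability that a chain with matrix $\ov Q$, started
at $k$, first visits $m+1,\ldots,K$ in that order; $h(k,K)=1$. Say that
$Q$ has \emph{product form} if $q_{kl}=a_kb_l$ for all $k\neq l$, for
some positive $a_k$, $b_l$.

\begin{corollary}\label{cor}
Assume Conditions 1 and 2.
\begin{enumerate}
\item[(a)] If $K\leq3$, or if $Q$ has product form almost surely, then
$W$ is a function of the parameter alone, $\ov\theta$ has law $W\pi$,
and $(z,y)$ follows (\ref{eq:obs}) and (\ref{eq:sys}) given $\ov\theta$.
\item[(b)] If, almost surely, $\vartheta$ is uniform and the
off-diagonal entries within each row of $Q$ are equal, then $W=1$ and
the published claim holds.
\item[(c)] In all cases, $\ov\theta$ has law
$K!\,\ov\vartheta_1h(1,1)\,\pi(d\ov\theta)$. Given $\ov\theta$, equation
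(\ref{eq:obs}) holds and $(z_t,m_t)$ is a Markov chain started at
$(1,1)$, with
\[
p(z_{t+1}=l|z_t=k,m_t=m)=\ov q_{kl}\,\frac{h(l,\max(m,l))}{h(k,m)},
\qquad l\leq\min(m+1,K).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We always have $k_1=1$ and $r_{K-1}=1$, and product form makes $r_m(k)$
free of $k\leq m$. A density that depends only on the parameter changes
only the prior, whence (a). In (b), $\ov\vartheta_1=1/K$ and
$r_m=1/(K-m)$. For (c), use Theorem \ref{thm}(i). Given the parameter,
the standard chain is ordered with probability $\ov\vartheta_1h(1,1)$.
Conditional on this event, an initial segment $z_{0:t}$ of an ordered
path has probability
$\ov q_{z_0z_1}\cdots\ov q_{z_{t-1}z_t}\,h(z_t,m_t)/h(1,1)$, and the
transition probabilities are ratios of these quantities. Conditioning on
the path does not affect the observation equation.
\end{proof}

In particular, the prior must be multiplied by $2\ov\vartheta_1$ when
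$K=2$, and by $6\ov\vartheta_1\ov q_{12}/(\ov q_{12}+\ov q_{13})$ when
$K=3$.

\section{Limits of the equivalence}

The published claim implies that $y$ has the same marginal law under $P$
and $\ov P$. We test this on a \emph{Gaussian example}: $f(\cdot|\xi)$
is $N(\xi,1)$, and the $\xi_k$'s are independent $N(0,1)$ variables,
independent of $Q$. In either model, for $t\geq1$, the mean of $y_0y_t$
is the probability that the hidden states at times $0$ and $t$ agree.

Take $K=2$, a stationary start, and $a=q_{12}$, $b=q_{21}$ independent
and uniform on $(0,1)$. Both conditions hold, but
\[
P(s_1\neq s_0)=E\Big[\frac{2ab}{a+b}\Big]
<E\Big[\frac{a+b}2\Big]=\ov P(z_1\neq z_0).
\]
So the claim is false. Changing the initial law does not save it. Take
$K=3$, and let $Q$ be, with probability $1/2$ each, the circulant matrix
with first row $(1/2,1/3,1/6)$ or its transpose. Both conditions hold
again. Whatever the initial state,
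\[
P(s_2=s_0)=\tfrac14+2\cdot\tfrac13\cdot\tfrac16=\tfrac{13}{36},
\qquad\text{whereas}\qquad
\ov P(z_2=z_0)=\tfrac14+\tfrac12\cdot\tfrac14=\tfrac38.
\]

In fact, the hypotheses of Corollary \ref{cor}(a) and (b) cannot be
weakened.

\begin{proposition}\label{prop}
Assume Conditions 1 and 2. If $z$ follows (\ref{eq:sys}) given
$\ov\theta$, then the hypothesis of Corollary \ref{cor}(a) holds. If
moreover $\ov\theta\sim\pi$, then that of Corollary \ref{cor}(b) holds.

In the Gaussian example, no other construction does better. If the
ordered model with some prior $\pi'$ gives $y$ the same marginal law as
$P$, then the hypothesis of (a) holds, and so does that of (b) if
$\pi'=\pi$.
\end{proposition}

\begin{proof}
If $z$ follows (\ref{eq:sys}) given $\ov\theta$, the density $W$ is
$\ov P$-almost surely a function of the parameter. Every sequence
$(k_m)$ with $k_m\leq m$ has positive probability given the parameter,
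so each $r_m(k)$ is free of $k\leq m$, $\pi$-almost surely. Let
$K\geq4$. The case $m=K-2$ and Condition 1 show that, for all $i\neq j$,
the ratio $\rho_{ij}=q_{ki}/q_{kj}$ is the same for all
$k\notin\{i,j\}$. For distinct $i,j,l$, using a fourth state as $k$
gives $\rho_{ij}\rho_{jl}=\rho_{il}$. Hence $\rho_{ij}=b_i/b_j$, where
$b_1=1$ and $b_i=\rho_{i1}$ for $i>1$. So $q_{kl}/b_l$ is free of
$l\neq k$, which is product form.

If also $\ov\theta\sim\pi$, then $K!\,\ov\vartheta_1\prod_mr_m(1)=1$ for
$\pi$-almost every parameter and all its re-labellings. For $K\geq3$,
exchanging labels $K-1$ and $K$ can alter only the factor $r_{K-2}(1)$,
so $q_{1,K-1}=q_{1K}$. By Condition 1, the off-diagonal entries within
each row are equal, as is trivially so for $K=2$. Then
$1=W=K\ov\vartheta_1$, and $\vartheta$ is uniform by Condition 1.

For the Gaussian example, let $(\theta',z')$ be the parameter and path
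of the ordered model with prior $\pi'$. In each model, $y$ is a signal,
$(\xi_{s_t})$ or $(\xi'_{z'_t})$, plus independent standard Gaussian
noise. Gaussian characteristic functions do not vanish, so the two
signals have the same law. The first almost surely takes $K$ distinct
values, each infinitely often; hence so does the second. Numbering these
values in order of appearance recovers the $\ov\xi_k$'s and $z$ from the
first signal, and the $\xi'_k$'s and $z'$ from the second. Once all
states have appeared, $z'$ moves with matrix $Q'$, so by the strong law
of large numbers the transition frequencies of $z$ and $z'$ converge to
$\ov Q$ and $Q'$. Thus $(\ov\theta,z)$ and $(\theta',z')$ are the same
function of their respective signals, and have the same law. The first
part now applies.
\end{proof}

For $K\geq4$, product form forces $q_{13}q_{24}=q_{14}q_{23}$. This has
probability zero when $Q$ has a density, e.g.\ with Dirichlet rows. In
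the Gaussian example, no choice of prior then makes (\ref{eq:sys})
equivalent to the standard model.

The argument of \citet{Chopin2008} fails at two points. First, the law
of $\ov\theta$ is never computed, and Condition 1 does not apply to the
random permutation $\sigma$, which depends on $\theta$. Second,
$z_{t+1}$ is taken to be conditionally independent of the order in which
the unseen states will appear. This is right when $m_t=1$ or
$m_t\geq K-1$. Otherwise, the known state to which the chain moves can
influence which new state is found next. What holds for all $K$, by the
Markov property, is that $P(z_{t+1}=l|\theta,s_{0:t})$ equals the
right-hand side of (\ref{eq:sys}) at $(z_t,m_t)$, a quantity that does
not involve the order of the unseen states. But conditioning on
$\ov\theta$ reveals information about the future of the chain, and this
produces the factor $h$ in Corollary \ref{cor}(c).

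\section{Frequentist equivalence}

The observation of \citet{Chopin2008} that the two likelihoods are
incompatible is unaffected. With $f(\cdot|\xi)=N(\xi,1)$, distinct
$\xi_k$'s and positive $Q$, the variance of $y_0$ given $\theta$ exceeds
one in the standard model. In the ordered model it equals one for every
parameter value, so no transformation of the parameter can match them.

There is nonetheless a simple relation when $Q$ is positive, and either
$K\leq3$ or $Q$ has product form. For fixed $\theta$, the event
$\sigma=\tau$ says that the chain $\tau^{-1}(s)$, whose parameter is
$\theta_\tau$, is ordered. The comparison of paths in the proof of
Theorem \ref{thm} then gives
\[
p(y_{0:T}|\theta)=\frac1{K!}\sum_\tau
W(\theta_\tau)\,\ov p(y_{0:T}|\theta_\tau),
\]
where $\ov p$ is the likelihood of the ordered model.

\section{Discussion and extensions}

The construction of $(\ov\theta,z)$ is that of
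\citet{Chopin2007,Chopin2008}. The change of prior is well known for
independent allocations, $q_{kl}=\vartheta_l=b_l$. There the weights in
order of appearance form a size-biased permutation
\citep{Pitman1995,Pitman1996}, and $W/K!$ is the probability of drawing
$1,\ldots,K$ in that order when sampling without replacement.
\citet[Theorem 1]{DeBlasi2021} give a self-contained account, including
the analogue of (\ref{eq:sys}) for mixtures. Theorem \ref{thm} may be
seen as a Markov version of these results. The chain in Corollary
\ref{cor}(c) is an $h$-transform in the sense of \citet{Doob1957}, and
the recovery of a random transition matrix from transition frequencies
is as in \citet{DiaconisFreedman}.

The ordered model remains a valid model in its own right. To use its
posterior for inference in the standard model, one should weight each
draw by $W$, which is at most $K!$. If some states have not appeared by
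time $T$, the path is first continued according to (\ref{eq:sys}) until
they have.

Finally, Theorem \ref{thm} extends to other initial laws. Its proof uses
only that $\vartheta_k(\theta_\tau)=\vartheta_{\tau(k)}(\theta)$. For an
arbitrary initial law, first re-label $(\theta,s)$ by an independent
uniform permutation. This changes neither $\pi$ nor $\ov X$, and the
re-labelled model has an initial law with the required property, so the
theorem applies to it.

\end{document}
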